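\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}
\newcommand{\Hb}{\overline H}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbf E}
\newcommand{\DD}{\mathcal D}
\newcommand{\rmd}{{\rm d}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{All Limit Laws for the Gap Between the Largest Observed and the Largest Uncensored Lifetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a right censored sample the Kaplan--Meier estimator is constant between the largest uncensored lifetime and the largest observation. Maller and Resnick showed that the length of this stretch has, after norming, a truncated logistic limit when the lifetime and censoring distributions are von Mises distributions with asymptotically proportional hazards. We find every nondegenerate limit law of the length, under arbitrary norming and centering, and the exact domain of attraction of each. No tail or smoothness condition is assumed, censoring may be dependent, and cured individuals may be present. For continuous distributions and independent censoring, the logistic limit occurs if and only if nobody is cured and both distributions are attracted to the Gumbel law, with a common endpoint and asymptotically proportional auxiliary functions.
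\end{abstract}

\section{Introduction}\label{intro}

When the longest lifetimes in a survival study are censored, the Kaplan--Meier estimator ends in a level stretch. A long stretch is commonly read as a sign that part of the population is cured, so one wants to know its large sample distribution. Maller and Resnick \cite{MR} found this distribution for light tailed lifetime and censoring distributions with comparable hazards. Maller, Resnick and Shemehsavar \cite{MRS} treated several cases with finite endpoints. Both papers start from extreme value conditions and deduce a limit. Here we start from the existence of a limit and deduce the conditions. This gives a complete list of the limit laws and of the models that produce them.

\subsection{The Data Model}

We observe i.i.d.\ pairs $(T_i,\delta_i)$, $1\le i\le n$, with $0<T_i<\infty$. The indicator $\delta_i$ is $1$ if $T_i$ is uncensored and $0$ if it is censored. Our only standing assumption is that both values have positive probability.

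The \emph{independent censoring model} is the special case $T_i=\min(T_i^*,U_i)$, $\delta_i=1_{[T_i^*\le U_i]}$, where $T_i^*$ and $U_i$ are independent with distribution functions (cdfs) $pF$ and $G$. Here $F$ and $G$ are proper cdfs on $(0,\infty)$, and $1-p\in[0,1)$ is the proportion cured, for whom $T_i^*=\infty$.

The largest uncensored, censored and observed lifetimes are
\[
M_u(n)=\max_{i\le n}\delta_iT_i,\qquad M_c(n)=\max_{i\le n}(1-\delta_i)T_i,\qquad M(n)=\max_{i\le n}T_i,
\]
and the length of the level stretch is
\[
D_n=M(n)-M_u(n)=\big(M_c(n)-M_u(n)\big)^+ .
\]
Let $E_u,E_c$ be independent unit exponential variables. For $s>0$ put $k_\gamma(s)=(s^{-\gamma}-1)/\gamma$, with $k_0(s)=-\log s$. Then $k_\gamma(E_u)$ has the extreme value distribution $\Lambda_\gamma$ of index $\gamma$, and $\Lambda_0$ is the Gumbel law.

Two conditions on the law of $(T_1,\delta_1)$ are stated in Section \ref{NOT}. Condition B (balance) says that $T_1$ is attracted to $\Lambda_\gamma$ and that the odds of a large observation being censored tend to a constant $\kappa\in(0,\infty)$. Condition S (separation) says that the extreme censored lifetimes lie above the extreme uncensored ones, and that both obey an extreme value condition on a common scale, with weights $\sigma_c$ and $\sigma_u$. Our main result is the following.

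\begin{theorem}\label{main}
As $n\to\infty$:
\begin{enumerate}
\item There exist $\alpha_n>0$ and $\beta_n\in\R$ such that $(D_n-\beta_n)/\alpha_n$ has a nondegenerate limit in distribution if and only if Condition B or Condition S holds. Up to location and scale, the limit is then \eqref{limB} or \eqref{limS}, respectively.
\item Under Condition B, the pair $(M_u(n),M_c(n))$, centered at $b(n)$ and normed by $a(n)$, converges in distribution to $\big(k_\gamma((1+\kappa)E_u),\,k_\gamma((1+\kappa^{-1})E_c)\big)$, and
\begin{equation}\label{limB}
D_n/a(n)\Rightarrow \Big(k_\gamma\big((1+\kappa^{-1})E_c\big)-k_\gamma\big((1+\kappa)E_u\big)\Big)^+ .
\end{equation}
Every $\gamma\in\R$ and $\kappa\in(0,\infty)$ occurs.
\item Under Condition S, the two maxima, centered separately and normed by $a(n)$, converge jointly to $(\sigma_uk_\gamma(E_u),\sigma_ck_\gamma(E_c))$, and for suitable $\beta_n$,
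\begin{equation}\label{limS}
(D_n-\beta_n)/a(n)\Rightarrow\sigma_ck_\gamma(E_c)-\sigma_uk_\gamma(E_u).
\end{equation}
If $\gamma>0$ then $\sigma_u=0$. Subject to this, every $\gamma\in\R$ and every pair $\sigma_u,\sigma_c\ge0$, not both zero, occurs.
\item Assume the independent censoring model with $F$ and $G$ continuous, and let $0<\kappa<\infty$. There exist $\alpha_n>0$ and $\beta_n$ with $(D_n-\beta_n)/\alpha_n\Rightarrow L$, where $L\ge0$ and
\begin{equation}\label{logistic}
P[L\le x]=\frac1{1+\kappa e^{-x}},\quad x\ge0,
\end{equation}
if and only if $p=1$, and $F$ and $G$ have the same right endpoint and lie in the Gumbel domain of attraction with auxiliary functions satisfying $f/g\to\kappa$.
\end{enumerate}
\end{theorem}

Theorem 1.1 of \cite{MR} gives Part 2 with $\gamma=0$, and with it \eqref{logistic}, for independent censoring with $p=1$ and von Mises distributions $F,G$ having infinite endpoints and $f/g\to\kappa$. (It also allows $\kappa=0$, when $P[D_n=0]\to1$ and the limit is degenerate.) Part 4 shows that the von Mises property and the infinite endpoint can be dropped, and that all the remaining hypotheses are necessary.

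The convergence statements in Parts 2 and 3 are routine. The substance of the theorem is the necessity in Parts 1 and 4: convergence of the single statistic $D_n$ forces joint convergence of the two maxima. The difficulty is that irregularities in the two maxima might cancel in their difference, or be absorbed by $\alpha_n$ and $\beta_n$, about which nothing is assumed.

Section \ref{rel} treats the relative length $D_n/M(n)$, and Section \ref{appl} contains examples and a discussion of earlier work. Two preliminary theorems are stated in Section \ref{NOT} and proved in Section \ref{pfp}. Theorems \ref{main} and \ref{ratio} are deduced from them in Sections \ref{pfmain} and \ref{pfratio}.

\section{Notation and Preliminary Results}\label{NOT}

Let $H$ be the cdf of $T_1$, with tail $\Hb=1-H$ and right endpoint $\tau_H$, and use the same notation for $F$ and $G$. Write $\Hb=\Hb_u+\Hb_c$, where
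\[
\Hb_u(x)=P[T_1>x,\ \delta_1=1],\qquad \Hb_c(x)=P[T_1>x,\ \delta_1=0].
\]
For $j\in\{u,c\}$ and $s>0$ let $Q_j(s)=\inf\{x\ge0:\Hb_j(x)\le s\}$. Then $Q_j(s)=0$ for $s\ge\Hb_j(0)$, and for smaller $s$,
\begin{equation}\label{inv}
Q_j(s)>x\iff s<\Hb_j(x),\qquad x\in\R.
\end{equation}

\medskip\noindent\emph{Domains of attraction.}
The following facts are in \cite[Sects.~1.1, 1.2]{dHF}. The inverse of $k_\gamma$ is $e_\gamma(x)=(1+\gamma x)^{-1/\gamma}$, with $e_0(x)=e^{-x}$. Relations involving $e_\gamma(x)$ are asserted for all $x$ with $1+\gamma x>0$. A cdf $H$ is in the domain of attraction $\DD(\Lambda_\gamma)$ if and only if, for some $a(n)>0$ and $b(n)$,
\begin{equation}\label{doa}
n\Hb(a(n)x+b(n))\to e_\gamma(x).
\end{equation}
A positive constant factor on the right can be absorbed into $a(n)$ and $b(n)$. An equivalent condition is that, for some positive \emph{auxiliary function} $h$,
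\begin{equation}\label{aux}
\Hb(y+xh(y))/\Hb(y)\to e_\gamma(x),\qquad y\uparrow\tau_H.
\end{equation}
The convergence is locally uniform, and $h$ is unique up to asymptotic equivalence. For $\gamma>0$ the condition says that $\Hb$ is regularly varying at infinity with index $-1/\gamma$, and one can take $h(y)=\gamma y$. For $\gamma=0$ and $\tau_H>0$ we have $a(n)/b(n)\to0$.

\medskip\noindent{\bf Condition B.} Relation \eqref{doa} holds for some $\gamma\in\R$, and
\begin{equation}\label{bal}
\lim_{x\uparrow\tau_H}\Hb_c(x)/\Hb_u(x)=\kappa\in(0,\infty).
\end{equation}

\noindent{\bf Condition S.} For all $s,t>0$,
\begin{equation}\label{sep}
Q_c(t/n)>Q_u(s/n)\quad\text{for all sufficiently large }n,
\end{equation}
and there are $a(n)>0$, $\gamma\in\R$ and $\sigma_u,\sigma_c\ge0$, not both zero, such that
\begin{equation}\label{erv}
\frac{Q_j(s/n)-Q_j(1/n)}{a(n)}\to\sigma_jk_\gamma(s),\qquad s>0,\ j\in\{u,c\}.
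\end{equation}

Under independent censoring, Condition B can be read off from $F$ and $G$.

\begin{theorem}[Condition B in terms of $F$ and $G$]\label{FG}
Assume the independent censoring model with $F$ and $G$ continuous. Let $0<\kappa<\infty$ and $\theta=1/(1+\kappa)$. Condition B holds with parameters $\gamma,\kappa$ if and only if $p=1$, $\tau_F=\tau_G$, and for some positive function $h$, as $y\uparrow\tau_F$,
\begin{equation}\label{FGlim}
\frac{\Fb(y+xh(y))}{\Fb(y)}\to e_\gamma(x)^{\theta},\qquad
\frac{\Gb(y+xh(y))}{\Gb(y)}\to e_\gamma(x)^{1-\theta}.
\end{equation}
In that case any auxiliary function of $H$ serves as $h$.
\end{theorem}

\medskip\noindent\emph{Profiles.}
A limit law for $D_n$ must be shared by samples of size $\lambda n$ for every $\lambda>0$. The next definition expresses this constraint. Let $P_\lambda$ be the law of $(E_u/\lambda,E_c/\lambda)$, with density $\lambda^2e^{-\lambda(s+t)}$ on $(0,\infty)^2$. Consider functions
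\begin{equation}\label{form}
\Delta(s,t)=\big(\psi(t)-\varphi(s)\big)\vee m,
\end{equation}
where $\varphi,\psi:(0,\infty)\to\R$ are nonincreasing and $-\infty\le m<\infty$. Given a nondegenerate real random variable $L$, call $\Delta$ a \emph{profile} of $L$ if for every $\lambda>0$ there are $A(\lambda)>0$ and $C(\lambda)\in\R$, with $A(1)=1$ and $C(1)=0$, such that
\begin{equation}\label{prof}
\Delta\ \text{has under $P_\lambda$ the law of }A(\lambda)L+C(\lambda).
\end{equation}
By the convergence of types theorem \cite[Prop.~0.2]{Res}, $A$ and $C$ are unique and continuous. We call $A$ the \emph{scale function}.

\begin{theorem}[Classification of profiles]\label{rigid}
If \eqref{form} is a profile of $L$, then there are $\gamma\in\R$ and $\sigma_u,\sigma_c\ge0$, not both zero, such that
\begin{equation}\label{std}
\varphi=\varphi(1)+\sigma_uk_\gamma,\qquad \psi=\psi(1)+\sigma_ck_\gamma .
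\end{equation}
The numbers $\gamma$, $\sigma_u$, $\sigma_c$ and $\beta=\psi(1)-\varphi(1)$ are determined by the law of $L$.
\end{theorem}

\section{Relative Length of the Level Stretch}\label{rel}

The ratio $R_n=D_n/M(n)$ is attractive in practice because it needs no norming. A nondegenerate limit on $[0,1)$ turns out to require power tails.

\begin{theorem}\label{ratio}
Assume the independent censoring model with $F$ and $G$ continuous.

(i) $R_n$ converges in distribution to a nondegenerate variable $R$ with values in $[0,1)$ if and only if $p=1$ and $\Fb$, $\Gb$ are regularly varying at infinity with indices $-\nu_F<0$ and $-\nu_G<0$. In that case
\begin{equation}\label{Rlaw}
P[R\le x]=\frac{\nu_F}{\nu_F+\nu_G(1-x)^{\nu_F+\nu_G}},\quad 0\le x<1.
\end{equation}

(ii) Under the equivalent conditions in Part 4 of Theorem \ref{main}, $R_n\to0$ in probability, and $b(n)R_n/a(n)$ converges to the law \eqref{logistic}.
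\end{theorem}

Statement (ii) corrects Part 4 of Theorem 1.1 in the arXiv version of \cite{MR}, where a nondegenerate limit is asserted for $R_n$ under Gumbel hypotheses. The variable $(L_2-L_1)/\max(L_1,L_2)$ given there is the limit of $D_n/(M(n)-b(n))$. For exponential $F$ and $G$, for instance, $D_n$ is tight while $M(n)\to\infty$.

\section{Examples and Applications}\label{appl}

\subsection{The limit law and the presence of cured individuals}

The law in \eqref{limB} has an atom of mass $1/(1+\kappa)$, whereas the law in \eqref{limS} is continuous. For continuous $F$ and $G$, Theorem \ref{FG} shows that an atom can occur only if $p=1$. So \eqref{logistic} describes a population without cure, whatever the value of $\kappa$. When $p<1$, Condition S alone decides whether $D_n$ has a nondegenerate limit law.

\subsection{Some lifetime and censoring distributions}

\noindent\emph{Proportional hazards.}
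Let $\zeta$ be an increasing bijection of $(0,\infty)$, twice continuously differentiable, with $\zeta'>0$ and $\zeta''/\zeta'\to0$ at infinity. Put $\Fb(\zeta(y))=e^{-y}$ and $\Gb(\zeta(y))=e^{-\kappa y}$. These are von Mises tails with $f/g=\kappa$, and
\[
\Hb_u(\zeta(y))=\frac{p\,e^{-(1+\kappa)y}}{1+\kappa},\qquad
\Hb_c(\zeta(y))=(1-p)e^{-\kappa y}+\kappa\Hb_u(\zeta(y)).
\]
For $p=1$ we get \eqref{logistic}. For $p<1$, \eqref{sep} holds, and the mean value theorem gives $(Q_j(s/n)-Q_j(1/n))/a_j(n)\to k_0(s)$, where
\[
a_u(n)=\frac1{1+\kappa}\zeta'\Big(\frac{\log n}{1+\kappa}\Big),\qquad
a_c(n)=\frac1{\kappa}\zeta'\Big(\frac{\log n}{\kappa}\Big).
\]
Thus Condition S holds exactly when $a_u(n)/a_c(n)$ converges in $[0,\infty]$. For Weibull distributions, $\zeta(y)=y^{1/\alpha}$, the limit of $D_n$ is a difference of independent Gumbel variables with $\sigma_u/\sigma_c=(\kappa/(1+\kappa))^{1/\alpha}$.

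\medskip\noindent\emph{A cure model with no limit law.}
Take $\kappa=1$ and $\zeta'(y)=2+\sin\log y$ above. Then $a_u(n)/a_c(n)$ is a nonconstant periodic function of $\log\log n$. Although $F$ and $G$ satisfy the tail hypotheses of \cite{MR}, for $p<1$ no norming and centering gives $D_n$ a nondegenerate limit.

\medskip\noindent\emph{Uniform censoring.}
Let $G$ be uniform on $(0,1)$. If $F=G$ and $p=1$, Condition B holds with $\gamma=-1/2$ and $\kappa=1$, and $\sqrt{n/2}\,D_n\Rightarrow(\sqrt{E_u}-\sqrt{E_c})^+$. If $F$ is exponential, then $\Hb_c(1-z)$ and $\Hb_u(1-z)$ are asymptotic to multiples of $z$ and $z^2$. Condition S holds with $\gamma=-1/2$ and $\sigma_c=0$, an instance of Case 3 in \cite[Theorem 3.1]{MRS}.

\subsection{Comments and related literature}

For background on cure models see \cite{MZ} and the survey \cite{survey}. Tests for sufficient follow-up based on the largest observations are studied in \cite{MRS2} and \cite{XEV}. The results closest to ours are \cite[Theorem 1.1]{MR} and \cite[Theorem 3.1]{MRS}, which give sufficient conditions for joint convergence of the maxima. The exact finite sample law of $D_n$ is also in \cite{MRS}. We know of no earlier converse for $D_n$.

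A limiting proportion of censored extremes, as in \eqref{bal}, is a standard assumption in tail estimation \cite{EFG}. Theorem \ref{FG} extends the case $\kappa>0$ of Theorems 2.2 and 2.3 in \cite{MR}. The idea of linking two tails by a regularly varying function is taken from there and goes back to \cite{dHeq}.

Converse theorems are known for quotients of order statistics \cite{SS} and for the sample range \cite{dHrange}. The range is asymptotically a sum of two independent maxima, whereas $D_n$ is a truncated difference. Writing a maximum as a monotone function of an exponential variable and extracting subsequential limits follows Barbe's treatment \cite{Barbe} of a single maximum. The patching of two half-planes in Case 3 below is the classical Wiener--Hopf argument.

\section{Proofs of Theorems}\label{pfp}

\noindent{\bf Proof of Theorem \ref{FG}.}
The cdf $H$ is continuous, and the decrements of $\Hb_u$ are bounded by those of $\Hb$. Hence $\Hb_u=\omega(\Hb)$ for an absolutely continuous $\omega$ on $[0,1]$ with $\omega(0)=0$ and $0\le\omega'\le1$. We have $\Hb=(1-pF)\Gb$ and $-\rmd\Hb_u=p\Gb\,\rmd F$, so $\rmd\log(1-pF)=\rmd\Hb_u/\Hb$. Thus on $[0,\tau_H)$,
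\begin{equation}\label{V}
1-pF=V(\Hb),\quad \Gb=\frac{\Hb}{V(\Hb)},\quad\text{where } V(r)=\exp\Big\{-\int_r^1\frac{\omega'(x)}x\,\rmd x\Big\}.
\end{equation}
Relation \eqref{bal} says that $\omega(r)/r\to\theta$ as $r\downarrow0$. This is equivalent to regular variation of $V$ at $0$ with index $\theta$, by the identities
\[
\log\frac{V(cr)}{V(r)}=\frac{\omega(cr)}{cr}-\frac{\omega(r)}r+\int_r^{cr}\frac{\omega(x)}{x^2}\,\rmd x,
\qquad
\frac{\omega(r)}r=\int_0^1\log\frac{V(r)}{V(cr)}\,\rmd c .
\]
Dominated convergence applies in the second because
\begin{equation}\label{Lip}
|\log V(r')-\log V(r)|\le|\log r'-\log r|.
\end{equation}

Assume Condition B. Then $V(r)$ and $r/V(r)$ are regularly varying at $0$ with positive indices $\theta$ and $1-\theta$, so both tend to $0$. By \eqref{V}, $p=1$ and $\tau_F=\tau_G=\tau_H$. Local uniformity of regular variation turns \eqref{aux} into \eqref{FGlim}.

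Conversely, multiplying the two relations in \eqref{FGlim} gives \eqref{aux}. Given $c>0$, choose $x$ with $e_\gamma(x)=c$, and put $r=\Hb(y)$, $r'=\Hb(y+xh(y))$. Then $r'/r\to c$ and $V(r')/V(r)\to c^\theta$, so $V(cr)/V(r)\to c^\theta$ by \eqref{Lip}. Since $r$ takes all small positive values, $V$ is regularly varying with index $\theta$, and \eqref{bal} follows. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{rigid}.}
We begin with two lemmas. A function on $(0,\infty)^2$ is called \emph{monotone} if it is nondecreasing in $s$ and nonincreasing in $t$. All the $P_\lambda$ have the same null sets as Lebesgue measure.

\begin{lemma}\label{cone}
Let $\Delta$ be monotone and measurable, and suppose that, for a given $x$, $P_\lambda[\Delta>x]=\vartheta$ for all $\lambda>0$. Then $\{\Delta>x\}=\{t<\kappa s\}$ up to a null set, where $\kappa=\vartheta/(1-\vartheta)\in[0,\infty]$.
\end{lemma}

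\begin{proof}
Apart from an endpoint, the set meets the segment $s+t=y$ in an interval $0<t<l(y)$. So $\lambda^2\int_0^\infty e^{-\lambda y}l(y)\,\rmd y=\vartheta$ for all $\lambda$. Uniqueness of Laplace transforms gives $l(y)=\vartheta y$ a.e.
\end{proof}

\begin{lemma}\label{compact}
Let $\Delta_n=(\psi_n-\varphi_n)\vee m_n$ have the form \eqref{form}, with $\varphi_n(1)=0$. Suppose that for each $\lambda>0$,
\[
(\Delta_n-C_n(\lambda))/A_n(\lambda)\Rightarrow L\quad\text{under }P_\lambda,
\]
where $L$ is nondegenerate, $A_n(\lambda)>0$, $A_n(1)=1$ and $C_n(1)=0$. Then every subsequence has a further subsequence along which $\varphi_n\to\varphi$, $\psi_n\to\psi$ and $A_n\to A$ pointwise and $m_n\to m$, where $(\psi-\varphi)\vee m$ is a profile of $L$ with scale function $A$. It is of one of two kinds:
\begin{itemize}
\item \emph{untruncated}: $\psi(t)-\varphi(s)>m$ for all $s,t$;
\item \emph{truncated}: $m$ is finite and is the left endpoint of $L$, and for some $\kappa\in(0,\infty)$,
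\[
P[L=m]=\frac1{1+\kappa},\qquad A(\lambda)m+C(\lambda)\equiv m,\qquad \psi(\kappa s)=\varphi(s)+m\ \text{ a.e.}
\]
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $(s,t)$, monotonicity gives
\[
P_1[\Delta_n\ge\Delta_n(s,t)]\ge e^{-s}(1-e^{-t}),\qquad
P_1[\Delta_n\le\Delta_n(s,t)]\ge(1-e^{-s})e^{-t}.
\]
By tightness, the sequence $\Delta_n(s,t)$ is bounded. In particular $m_n$ is bounded above. By Helly's selection theorem we may pass to a subsequence along which $m_n\to m\in[-\infty,\infty)$ and $\Delta_n\to\Delta$ a.e., with $\Delta\ge m$ finite and monotone. Under $P_1$ the function $\Delta$ has the law of $L$, so it is nondegenerate under every $P_\lambda$. Convergence of types gives $A_n(\lambda)\to A(\lambda)>0$, $C_n(\lambda)\to C(\lambda)$ and \eqref{prof}.

The set $\Gamma=\{\Delta>m\}$ is not null, since $L$ is nondegenerate. If its complement is not null either, then $m$ is finite and is the essential infimum of $\Delta$ under every $P_\lambda$. Hence $A(\lambda)m+C(\lambda)=m$ and $P_\lambda(\Gamma)=P[L>m]$. In both cases Lemma \ref{cone} shows that $\Gamma=\{t<\kappa s\}$ a.e., with $0<\kappa\le\infty$.

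At almost every point of $\Gamma$, the sequence $\psi_n(t)-\varphi_n(s)$ eventually equals $\Delta_n(s,t)$, so it is bounded. By monotonicity it is bounded at every point with $t<\kappa s$. Given $s$, choose $t<\kappa\min(s,1)$ and compare the points $(s,t)$ and $(1,t)$. This shows that $\varphi_n(s)$ is bounded. Given $t$, choosing $s>t/\kappa$ then shows that $\psi_n(t)$ is bounded. A second use of Helly's theorem gives finite pointwise limits $\varphi$ and $\psi$, and $\Delta=(\psi-\varphi)\vee m$ a.e.

By monotonicity, $\psi(t)-\varphi(s)>m$ whenever $t<\kappa s$, and $\psi(t)-\varphi(s)\le m$ whenever $t>\kappa s$. If $\kappa=\infty$ the profile is untruncated. Otherwise $\psi(\kappa s)=\varphi(s)+m$ whenever $\psi$ is continuous at $\kappa s$, and the profile is truncated.
\end{proof}

\noindent\emph{Reductions.}
Fix a profile $\Delta$ of $L$. We may take $\varphi$ and $\psi$ right continuous, since a monotone function that agrees a.e.\ with a continuous one agrees with it everywhere. Adding constants to $\varphi$ and $\psi$, and their difference to $m$, translates $L$ and leaves $A$ unchanged. By Lemma \ref{compact} for a constant sequence, $\Delta$ is truncated or untruncated.

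If it is truncated, we arrange that $m=0$. Then $\psi(\kappa s)=\varphi(s)$ for all $s$. As $k_\gamma(\kappa s)=\kappa^{-\gamma}k_\gamma(s)+k_\gamma(\kappa)$, it suffices to prove \eqref{std} for one of the two functions. If it is untruncated, we take $m=-\infty$. Interchanging $\varphi$ and $\psi$ then gives a profile of $-L$ with the same scale function; we refer to this as \emph{symmetry}.

Put $X_\lambda=\psi(E_c/\lambda)$ and $Y_\lambda=\varphi(E_u/\lambda)$. These are independent, with
\[
P[X_\lambda\le x]=e^{-\lambda v_c(x)},\qquad P[Y_\lambda\le x]=e^{-\lambda v_u(x)},
\]
where $v_c(x)$ and $v_u(x)$ are the lengths of the intervals $\{\psi>x\}$ and $\{\varphi>x\}$. A right continuous nonincreasing function of $E_u$ is determined by its law. So for $a>0$,
\begin{equation}\label{quant}
Y_\mu\eqd aY_1+c\quad\Longrightarrow\quad\varphi(s/\mu)=a\varphi(s)+c\ \text{ for all }s,
\end{equation}
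and likewise for $X_\mu$ and $\psi$.

For each $\mu>0$, the function $\Delta^\mu(s,t)=(\Delta(s/\mu,t/\mu)-C(\mu))/A(\mu)$ is a profile of $L$ with scale function $A(\mu\lambda)/A(\mu)$. Lemma \ref{compact} applies to every sequence $\Delta^{\mu_n}$. Consequently there is a constant $K$ such that, for all $\mu>0$,
\begin{equation}\label{K}
\max\big\{A(\mu/2),\ \varphi(1/\mu)-\varphi(2/\mu),\ \psi(1/\mu)-\psi(2/\mu)\big\}\le KA(\mu).
\end{equation}
Taking $\mu=2^{-i}$, $i\ge0$, shows that $|\varphi|$ and $|\psi|$ grow at most polynomially at infinity. Hence the negative parts of $X_\lambda$ and $Y_\lambda$ have moments of all orders.

We now prove \eqref{std} in three cases, and then show that there is no other.

\medskip\noindent\emph{Case 1: $A(\lambda_1)<A(\lambda_2)$ for some $\lambda_1<\lambda_2$.}
We first show that $L$ has a heavy tail. Choose $x_0$ so that $A(\lambda_i)x_0+C(\lambda_i)$ is the same for $i=1,2$, and let $q(x)=P[|L-x_0|>x]$. Comparing densities, $P_{\lambda_2}\le(\lambda_2/\lambda_1)^2P_{\lambda_1}$, so
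\[
q(x/A(\lambda_2))\le(\lambda_2/\lambda_1)^2\,q(x/A(\lambda_1)),\quad x>0.
\]
Since $q$ is positive near $0$, iteration gives $q(x)\ge x^{-N}$ for some $N$ and all large $x$.

Let $w=v_c$ in the truncated case and $w=v_c+v_u$ otherwise. Fix $\lambda>0$ and $\rho>1$. The event $\{X_\lambda-Y_\lambda>x\}$ contains $\{X_\lambda>\rho x,\ Y_\lambda\le(\rho-1)x\}$ and is contained in $\{X_\lambda>x/\rho\}\cup\{Y_\lambda<-(1-1/\rho)x\}$. The same holds with $X_\lambda$ and $Y_\lambda$ interchanged. Thus, as $x\to\infty$,
\[
(\lambda+o(1))w(\rho x)\le P_\lambda[|\Delta|>x]\le\lambda w(x/\rho)+o(x^{-N}).
\]
For large $x$, $q(x/A(\lambda))$ lies between $P_\lambda[|\Delta|>\rho x]$ and $P_\lambda[|\Delta|>x/\rho]$, and the error term is negligible compared with it. So for every $\rho>1$,
\[
(\lambda+o(1))w(\rho x)\le q(x/A(\lambda))\le(\lambda+o(1))w(x/\rho).
\]
In particular $w>0$. Compare these bounds with the same bounds for $\lambda=1$, taken at the point $x/A(\lambda)$. We obtain, whenever $0<a<A(\lambda)<a'$,
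\begin{equation}\label{squeeze}
\limsup_{x\to\infty}\frac{w(x/a)}{w(x)}\le\lambda\le\liminf_{x\to\infty}\frac{w(x/a')}{w(x)}.
\end{equation}

Suppose $\nu>\lambda\mu$ and $A(\nu)<A(\lambda)A(\mu)$. Choose positive $a_1<A(\lambda)$ and $a_2<A(\mu)$ with $a_1a_2>A(\nu)$. By \eqref{squeeze}, $w(x/(a_1a_2))/w(x)$ has upper limit at most $\lambda\mu$ and lower limit at least $\nu$, which is impossible. So $A(\nu)\ge A(\lambda)A(\mu)$ for $\nu>\lambda\mu$. In the same way $A(\nu)\le A(\lambda)A(\mu)$ for $\nu<\lambda\mu$. Being continuous, $A$ is multiplicative. Hence $A(\lambda)=\lambda^\gamma$, and $\gamma>0$.

Summing \eqref{K} over $\mu=2^{-i}$ now shows that $\varphi(\infty)$ and $\psi(\infty)$ are finite. They are equal in the truncated case, so in either case we may take both to be $0$. Then $X_\lambda$ and $Y_\lambda$ are nonnegative and tend to $0$ as $\lambda\downarrow0$, whence $C(\lambda)\to0$. For $x,\varepsilon>0$,
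\[
P[X_\lambda>x+\varepsilon]\,P[Y_\lambda\le\varepsilon]\le P[\lambda^\gamma L+C(\lambda)>x]\le P[X_\lambda>x].
\]
Divide by $\lambda$ and let $\lambda\downarrow0$. Since $C(\lambda)\to0$, monotonicity in $x$ gives $\lambda^{-1}P[\lambda^\gamma L>x]\to v_c(x)<\infty$ at each continuity point $x>0$. That is,
\[
x^{1/\gamma}v_c(x)=\lim_{y\to\infty}y^{1/\gamma}P[L>y].
\]
The right side does not depend on $x$, so $\psi(t)$ is a multiple of $t^{-\gamma}$. Symmetry gives the same for $\varphi$ in the untruncated case. This proves \eqref{std}.

\medskip\noindent\emph{Case 2: $\sup_\lambda A(2\lambda)/A(\lambda)<1$.}
Summing \eqref{K} over $\mu=2^i$, $i\ge1$, shows that $\varphi(0+)$ and $\psi(0+)$ are finite, and we may take both to be $0$. Then $X_\lambda$ and $Y_\lambda$ are nonpositive and tend to $0$ as $\lambda\to\infty$. Hence $A(\lambda)\to0$ and $C(\lambda)\to0$. For $x,\varepsilon>0$,
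\[
P[Y_\lambda\le-x-\varepsilon]\,P[X_\lambda>-\varepsilon]\le P[A(\lambda)L+C(\lambda)>x]\le P[Y_\lambda\le-x].
\]
Raise this to the power $1/\lambda$ and let $\lambda\to\infty$. We find
\[
P[A(\lambda)L>x]^{1/\lambda}\to P[-Y_1>x]
\]
at continuity points $x>0$. For $x<0$ this holds too, the limit being $1$. Let $Z_\lambda$ have tail function $P[L>x]^{1/\lambda}$. Replacing $\lambda$ by $\mu\lambda$ and taking $\mu$th powers gives
\[
A(\mu\lambda)Z_\lambda\Rightarrow-Y_\mu\quad\text{as }\lambda\to\infty,\ \text{for every }\mu>0.
\]
If $\varphi$ is not constant, convergence of types shows that $A(\mu\lambda)/A(\lambda)$ has a finite positive limit $A_0(\mu)$, and that $Y_\mu\eqd A_0(\mu)Y_1$. The function $A_0$ is measurable and multiplicative, so $A_0(\mu)=\mu^\gamma$, with $\gamma<0$. By \eqref{quant}, $\varphi(s)=\varphi(1)s^{-\gamma}$. In the untruncated case the same applies to $\psi$ if it is not constant, with the same $\gamma$, since $\gamma$ depends only on $A$. This proves \eqref{std}.

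\medskip\noindent\emph{Case 3: $A\equiv1$.}
It is enough to show that $Y_\mu\eqd Y_1+c(\mu)$ for some constants $c(\mu)$. Indeed \eqref{quant} then makes $c$ monotone with $c(\lambda\mu)=c(\lambda)+c(\mu)$, so $\varphi=\varphi(1)+\sigma_uk_0$. By the reductions, \eqref{std} holds with $\gamma=0$.

If $\Delta$ is truncated, then $C\equiv0$, and Lemma \ref{cone} applies at every level $x$. So for each $\mu$ we have $\Delta(s/\mu,t/\mu)=\Delta(s,t)$ a.e. Therefore
\[
\varphi(s/\mu)-\varphi(s)=\psi(t/\mu)-\psi(t)
\]
a.e.\ on each rectangle $\{s>r,\ t<\kappa r\}$. Letting $r\downarrow0$ shows that the left side is a.e.\ constant, as required.

Now let $\Delta$ be untruncated. By \eqref{K} there is an $\varepsilon>0$ with
\begin{equation}\label{logb}
|\varphi(s)|+|\psi(s)|\le(1+|\log s|)/\varepsilon,\quad s>0.
\end{equation}
So $C(\lambda)=\lambda\int_0^\infty e^{-\lambda s}(\psi(s)-\varphi(s))\,\rmd s-\EE L$ extends holomorphically to $\Pi=\{\re\lambda>0\}$. For $\lambda\in\Pi$ and $k=0,1,\dots$ define
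\[
I(\lambda,z)=\int_0^\infty e^{-\lambda t+z\psi(t)}\,\rmd t,\qquad
J_k(\lambda,z)=\int_0^\infty(-s)^ke^{-\lambda s-z\varphi(s)}\,\rmd s .
\]
The functions $\varphi,\psi$ satisfy \eqref{logb} and are bounded below near $0$. Hence $I$ is jointly holomorphic for $\re z<\varepsilon$, and $J_k$ for $\re z>-(k+1)\varepsilon$. For fixed $z$, none of them vanishes identically in $\lambda$, by uniqueness of Laplace transforms. Taking moment generating functions in \eqref{prof} and continuing in $\lambda$ gives
\begin{equation}\label{WH}
\lambda^2I(\lambda,z)J_0(\lambda,z)=e^{zC(\lambda)}\,\EE e^{zL},\qquad\lambda\in\Pi,\ |\re z|<\varepsilon.
\end{equation}

\emph{The function $I$ has no zeros.} To see this, put
\[
B(\lambda,z)=\frac{e^{zC(\lambda)}}{\lambda^2I(\lambda,z)},\qquad
N_k=I^{k+1}\,\partial_\lambda^kB,\qquad N_k^*=I^{k+1}J_k .
\]
By the quotient rule $N_k$ is holomorphic wherever $I$ is. Differentiating $J_0=B\,\EE e^{zL}$ in $\lambda$ gives $N_k^*=N_k\,\EE e^{zL}$ for $|\re z|<\varepsilon$. Therefore
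\[
N_k^*(\lambda,z)N_k(\mu,z)=N_k^*(\mu,z)N_k(\lambda,z),\qquad\lambda,\mu\in\Pi,
\]
in that strip. By the identity theorem this persists for $-(k+1)\varepsilon<\re z<\varepsilon$. Given $z$ with $\re z<\varepsilon$, choose $k$ so that $z$ lies in this wider strip, and then $\mu$ with $N_k^*(\mu,z)\ne0$. We conclude that $\partial_\lambda^kB(\cdot,z)$ is a constant multiple of $J_k(\cdot,z)$, so it has no poles in $\Pi$. Differentiation cannot remove a pole, so $B(\cdot,z)$ has none. Thus $I(\cdot,z)$ has no zeros. By symmetry, $J_0$ has no zeros for $\re z>-\varepsilon$.

For real $\lambda>0$ we can therefore define holomorphic logarithms, vanishing at $z=0$,
\[
\ell_\lambda(z)=\log\EE e^{zX_\lambda}\quad(\re z<\varepsilon),\qquad
\ell_\lambda^*(z)=\log\EE e^{-zY_\lambda}\quad(\re z>-\varepsilon).
\]
Fix $\lambda$. By \eqref{WH}, on the common strip,
\begin{equation}\label{patch}
\ell_\lambda(z)-\ell_1(z)=zC(\lambda)-\ell^*_\lambda(z)+\ell^*_1(z).
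\end{equation}
The two sides together define an entire function $\Theta$.

\emph{The function $\Theta$ is linear.} We have $\psi(t)\ge-(1+\log^+t)/\varepsilon$ for all $t$. With Jensen's inequality this gives, for $r\ge0$,
\[
e^{-r\EE X_\lambda}\le\EE e^{-rX_\lambda}\le e^{r/\varepsilon}\big(1+\lambda^{-r/\varepsilon}\Gamma(1+r/\varepsilon)\big).
\]
So $|\ell_\lambda(-r)|=O(r\log r)$ as $r\to\infty$. Also $\re\ell_\lambda(z)\le\ell_\lambda(\re z)$. The Borel--Carath\'eodory inequality \cite[Sect.~5.5]{Tit} states that, for $\ell$ holomorphic on $|z-z_0|\le r_2$ and $r_1<r_2$,
\[
\max_{|z-z_0|\le r_1}|\ell(z)|\le\frac{2r_1}{r_2-r_1}\max_{|z-z_0|\le r_2}\re\ell(z)+\frac{r_2+r_1}{r_2-r_1}|\ell(z_0)|.
\]
Take $z_0=-r$, $r_1=r+\varepsilon/4$ and $r_2=r+\varepsilon/2$. Then $|\ell_\lambda|=O(r^3)$ on the smaller disc, which contains every $z$ with $\re z\le0$ and $|z|^2\le r\varepsilon/2$. Hence $|\ell_\lambda(z)|=O(1+|z|^6)$ for $\re z\le0$. By symmetry the same bound holds for $\ell_\lambda^*$ on $\re z\ge0$. By Liouville's theorem $\Theta$ is a polynomial. It vanishes at $0$, and $\Theta(-r)$ is real and $O(r\log r)$, so $\Theta(z)=cz$ with $c$ real.

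On the imaginary axis, the right side of \eqref{patch} now gives $Y_\lambda\eqd Y_1+c-C(\lambda)$. This completes Case 3.

\medskip\noindent\emph{There is no other case.}
Suppose Cases 1 and 2 both fail. Then $A$ is nonincreasing, and $A(2\mu_n)/A(\mu_n)\to1$ for some sequence $\mu_n$. We must show that $A\equiv1$.

By \eqref{K}, $\varphi(s)$ and $\psi(s)$ are $O(\log(1/s))$ as $s\downarrow0$. So $L$ has finite variance. For any profile of $L$, the first two moments under $P_\lambda$ are then $\lambda^2$ times Laplace transforms that converge for all $\lambda>0$. The squared scale function is the variance under $P_\lambda$ divided by that of $L$. Thus every profile of $L$ has a real analytic scale function.

Lemma \ref{compact}, applied to $\Delta^{\mu_n}$, yields a profile of $L$ whose scale function equals $1$ on $[1,2]$, and hence everywhere. By Case 3,
\[
L\eqd\big(\sigma_c'k_0(E_c)-\sigma_u'k_0(E_u)+\beta'\big)\vee m'
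\]
for some constants, with $\sigma_c'=\sigma_u'>0$ if this new profile is truncated. We may assume $\sigma_c'>0$. Otherwise $L$ is unbounded below, so $\Delta$ is untruncated and we can use symmetry.

For a random variable $Z$ let
\[
r(Z)=\sup\{r\ge0:\EE e^{rZ}<\infty\}=\liminf_{x\to\infty}\big(-x^{-1}\log P[Z>x]\big).
\]
Then $r(L)=1/\sigma_c'\in(0,\infty)$. The tails of $X_\lambda$ and $X_1$ agree within constant factors, so $r(X_\lambda)=r(X_1)$. Since $P[-Y_\lambda>x]=P[-Y_1>x]^\lambda$, we have $r(-Y_\lambda)=\lambda r(-Y_1)$. Independence and \eqref{prof} give
\[
r(L)/A(\lambda)=\min\{r(X_1),\ \lambda r(-Y_1)\},\quad\lambda>0.
\]
The left side is finite, positive and analytic, so the right side has no corner. Hence $A\equiv1$ or $A(\lambda)\equiv1/\lambda$. The second possibility belongs to Case 2, so $A\equiv1$. This proves \eqref{std} for every profile. The weights are not both zero because $L$ is nondegenerate.

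\medskip\noindent\emph{The parameters are determined by $L$.}
We now have $L\eqd Z\vee m$, where $Z=\sigma_ck_\gamma(E_c)-\sigma_uk_\gamma(E_u)+\beta$ has a continuous law. So the profile is truncated exactly when $L$ has an atom, and then $\sigma_c=\kappa^\gamma\sigma_u>0$. With $1/0=\infty$ we have, as $x\to\infty$,
\begin{equation}\label{tails}
\begin{aligned}
x^{1/\gamma}P[Z>x]&\to(\sigma_c/\gamma)^{1/\gamma},&&\gamma>0,\\
-x^{-1}\log P[Z>x]&\to1/\sigma_c,&&\gamma=0,\\
-x^{-1/|\gamma|}\log P[Z>x]&\to(|\gamma|/\sigma_u)^{1/|\gamma|},&&\gamma<0.
\end{aligned}
\end{equation}
For $\gamma\neq0$ this holds because one of the two random terms in $Z$ is bounded above and the other has the stated tail. For $\gamma=0$ it is immediate if $\sigma_c=0$. If $\gamma=0$ and $\sigma_c>0$, then
\begin{equation}\label{gum}
e^{x/\sigma_c}P[Z>x]=e^{x/\sigma_c}\,\EE\Big[1-\exp\big\{-e^{(\beta-x)/\sigma_c}E_u^{\sigma_u/\sigma_c}\big\}\Big]
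\end{equation}
increases strictly to a finite positive limit. The same statements hold for $-Z$ with $\sigma_u$ and $\sigma_c$ interchanged.

Thus the rate of decay of $P[|L|>x]$ determines $\gamma$, except that it does not separate $\gamma=0$ from $\gamma=-1$. But $k_{-1}(s)=1-s$, so for $\gamma=-1$ each unbounded tail of $L$ is eventually an exact multiple of an exponential function. By \eqref{gum} this fails for $\gamma=0$. So $\gamma$ is determined.

If $L$ has no atom, then $L\eqd Z$, and \eqref{tails} for $Z$ and $-Z$ determines $\sigma_u$ and $\sigma_c$. The location $\beta$ is then fixed. If $L$ has an atom, the atom determines $m$ and $\kappa$. Then \eqref{tails} and $\sigma_c=\kappa^\gamma\sigma_u$ determine the weights, and $\beta=m+\sigma_uk_\gamma(1/\kappa)$. This completes the proof of Theorem \ref{rigid}. \qed

\section{Proof of Theorem \ref{main}}\label{pfmain}

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ uniform on $(0,1)$. By \eqref{inv}, the pair $(Q_u(\xi_i),Q_c(1-\xi_i))$ has almost surely exactly one nonzero coordinate, and it has the law of $(\delta_iT_i,(1-\delta_i)T_i)$. So for a sample of size $n'$,
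\[
(M_u(n'),M_c(n'))\eqd\Big(Q_u\big(\min_{i\le n'}\xi_i\big),\ Q_c\big(1-\max_{i\le n'}\xi_i\big)\Big).
\]
Take $n'=\lfloor\lambda n\rfloor$. The pair $(n\min\xi_i,\ n(1-\max\xi_i))$ has density
\[
\frac{n'(n'-1)}{n^2}\Big(1-\frac{s+t}n\Big)^{n'-2},\quad s+t<n,
\]
which tends to $\lambda^2e^{-\lambda(s+t)}$. By Scheff\'e's lemma, the law of $(M_u(n'),M_c(n'))$ is within $o(1)$ in total variation of the law of
\begin{equation}\label{rep}
\big(Q_u(s/n),\,Q_c(t/n)\big)\quad\text{under }P_\lambda .
\end{equation}

\subsection{Sufficiency: Parts 2 and 3}

Under Condition B, \eqref{doa} and \eqref{bal} give
\[
n\Hb_u(a(n)x+b(n))\to\frac{e_\gamma(x)}{1+\kappa},\qquad
n\Hb_c(a(n)x+b(n))\to\frac{e_\gamma(x)}{1+\kappa^{-1}}.
\]
Inverting by \eqref{inv},
\[
\frac{Q_u(s/n)-b(n)}{a(n)}\to k_\gamma((1+\kappa)s),\qquad
\frac{Q_c(t/n)-b(n)}{a(n)}\to k_\gamma((1+\kappa^{-1})t).
\]
The limits in Part 2 follow from \eqref{rep} with $\lambda=1$. To realise given $\gamma$ and $\kappa$, take a continuous $H\in\DD(\Lambda_\gamma)$, and put $p=1$, $\Fb=\Hb^{1/(1+\kappa)}$ and $\Gb=\Fb^\kappa$.

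Under Condition S, center $M_j(n)$ at $Q_j(1/n)$. Joint convergence follows from \eqref{erv} and \eqref{rep}. By \eqref{sep} and \eqref{rep}, $P[M_c(n)>M_u(n)]\to1$. So \eqref{limS} holds with $\beta_n=Q_c(1/n)-Q_u(1/n)$.

Suppose $\gamma>0$. Comparing \eqref{erv} at $n$ and $2n$, for an index with $\sigma_j>0$, gives $a(2n)/a(n)\to2^\gamma>1$. Also $Q_c(1/(2n))-Q_c(1/n)=O(a(n))$. Summing these increments shows that $Q_c(1/n)/a(n)$ is bounded along $n=2^i$. But by \eqref{sep} and \eqref{erv} its lower limit is at least $\sigma_uk_\gamma(s)$ for every $s>0$. Letting $s\downarrow0$ forces $\sigma_u=0$.

To realise the permitted parameters, take a variable $W\ge0$ whose law is in $\DD(\Lambda_\gamma)$, with $W\le1$ if $\gamma\le0$. Let $p=1/2$, and let $F$ and $G$ be the laws of $1+\sigma_uW$ and $2+\sigma_u+\sigma_cW$. Exactly the cured individuals are censored, so $\Hb_u=\Fb/2$ and $\Hb_c=\Gb/2$, and Condition S holds.

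\subsection{Necessity: Part 1}\label{nec}

Suppose $(D_n-\beta_n)/\alpha_n\Rightarrow L$, with $L$ nondegenerate. Put $d_n=Q_u(1/n)$ and
\[
\varphi_n(s)=\frac{Q_u(s/n)-d_n}{\alpha_n},\qquad
\psi_n(t)=\frac{Q_c(t/n)-d_n-\beta_n}{\alpha_n},\qquad m_n=-\frac{\beta_n}{\alpha_n}.
\]
By \eqref{rep}, Lemma \ref{compact} applies with
\[
A_n(\lambda)=\alpha_{\lfloor\lambda n\rfloor}/\alpha_n,\qquad C_n(\lambda)=(\beta_{\lfloor\lambda n\rfloor}-\beta_n)/\alpha_n .
\]
By Theorem \ref{rigid}, all the subsequential limits of $(\varphi_n,\psi_n)$ coincide. So along the full sequence,
\[
\varphi_n\to\sigma_uk_\gamma,\qquad\psi_n\to\beta+\sigma_ck_\gamma .
\]
This gives \eqref{erv} with $a(n)=\alpha_n$.

If $L$ has no atom, every subsequential profile is untruncated. For fixed $s,t$, the inequality $\psi_n(t)-\varphi_n(s)\le m_n$ can then hold for only finitely many $n$. This is \eqref{sep}, so Condition S holds.

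If $L$ has an atom, every subsequential profile is truncated, with $m$ and $\kappa$ determined by the atom. Hence $m_n\to m$, $\sigma_u>0$, and $\psi_n(t)-m_n\to\sigma_uk_\gamma(t/\kappa)$. Inverting by \eqref{inv},
\begin{equation}\label{both}
n\Hb_u(d_n+\sigma_u\alpha_nx)\to e_\gamma(x),\qquad
n\Hb_c(d_n+\sigma_u\alpha_nx)\to\kappa e_\gamma(x).
\end{equation}
Adding the two relations shows that $H\in\DD(\Lambda_\gamma)$. Taking $x=0$ shows that $\Hb(d_n)$ is positive and tends to $0$, so $d_n<\tau_H$ and $d_n\uparrow\tau_H$. For $d_n\le y<d_{n+1}$,
\[
\frac{\Hb_c(d_{n+1})}{\Hb_u(d_n)}\le\frac{\Hb_c(y)}{\Hb_u(y)}\le\frac{\Hb_c(d_n)}{\Hb_u(d_{n+1})},
\]
and both bounds tend to $\kappa$. So Condition B holds. The form of the limit follows from Parts 2 and 3 by convergence of types.

\subsection{The logistic law: Part 4}

The law \eqref{logistic} is that of $(\log(\kappa E_u/E_c))^+$, which is the limit in \eqref{limB} for $\gamma=0$. It has an atom of mass $1/(1+\kappa)$, and it has the profile $(\log\kappa+k_0(t)-k_0(s))\vee0$. By Section \ref{nec}, the uniqueness in Theorem \ref{rigid} and Part 2, it is a limit of $(D_n-\beta_n)/\alpha_n$ for some constants exactly when Condition B holds with $\gamma=0$ and this $\kappa$.

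Now apply Theorem \ref{FG}. For $\gamma=0$, \eqref{FGlim} says that $F,G\in\DD(\Lambda_0)$ with auxiliary functions $h/\theta$ and $h/(1-\theta)$, whose ratio is $\kappa$. Conversely, if $F,G\in\DD(\Lambda_0)$ have a common endpoint and $f/g\to\kappa$, then \eqref{FGlim} holds with $h=\theta f$, by local uniformity. This completes the proof of Theorem \ref{main}. \qed

\section{Proof of Theorem \ref{ratio}}\label{pfratio}

By Theorem \ref{FG} with $h(y)=\gamma y$, the condition on $p$, $F$ and $G$ in (i) is equivalent to Condition B with
\[
\gamma=1/(\nu_F+\nu_G)>0,\qquad\kappa=\nu_G/\nu_F .
\]
If it holds, we can take $a(n)=\gamma b(n)$. Part 2 of Theorem \ref{main} then gives $M_u(n)/M_c(n)\Rightarrow(E_c/(\kappa E_u))^\gamma$. So $R_n\Rightarrow R$, where
\[
P[R\le x]=P\big[E_c/E_u\ge\kappa(1-x)^{1/\gamma}\big]=\frac1{1+\kappa(1-x)^{1/\gamma}},\quad0\le x<1.
\]
This is \eqref{Rlaw}.

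Conversely, let $R_n\Rightarrow R$ as in (i). Choose $c>0$ so that $\Hb_u(ec)$ and $\Hb_c(ec)$ are positive, and replace $T_i$ by $T_i'=\max(\log(T_i/c),1)$, keeping $\delta_i$. With probability tending to $1$, the level stretch of the new sample has length $-\log(1-R_n)$. So Section \ref{nec} applies to the new sample with $\alpha_n=1$ and $\beta_n=0$. The resulting profile has $m=0$ and $A\equiv1$, so $\gamma=0$ by Case 3. Then $\psi(t)-\varphi(s)$ is unbounded below, so the profile is truncated.

Hence \eqref{bal} holds for the new sample, and therefore for the original one. Moreover \eqref{both} gives
\[
n\Hb(ce^{d_n}y)\to(1+\kappa)y^{-1/\sigma_u},\quad y>0,
\]
so $H\in\DD(\Lambda_{\sigma_u})$. The original sample thus satisfies Condition B with a positive index, which proves (i).

In (ii), Condition B holds with $\gamma=0$. Then $a(n)/b(n)\to0$, so $M(n)/b(n)\to1$ in probability, and both assertions follow from \eqref{limB}. \qed

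\end{document}
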